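# Exact Damping Thresholds for Parallel Iterative Scaling and Coordinate Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative scaling (IS) and coordinate descent (CD) train maximum entropy (Maxent) models through one-variable sub-problems. A parallel-update method can always be run sequentially, but the steps of a sequential-update method must be shortened before they can be applied together. We determine by how much. Let $\Delta$ be the largest number of features on which two labels of one context differ. Dividing the steps by $\Delta$ turns every sequential IS method into a parallel one, whatever the number of labels. For CD with $\Delta\ge3$, every smaller divisor can fail, but with two labels the exact threshold is $\Delta-1$. For generalized iterative scaling with $F\ge3$ active 0/1 features, the classical divisor $F$ is optimal for conditional models, while the exact threshold for joint models is $F-1$.

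**Keywords:** maximum entropy, iterative scaling, coordinate descent, parallel update, global convergence

## 1. Introduction

Maxent models are a standard tool for estimating probabilities in natural language processing. They include logistic regression and log-linear models for contingency tables. A context $x$ has a finite set of labels, and label $y$ receives the probability

$$P_w(y|x)=\frac{\mu(x,y)e^{w^Tf(x,y)}}{T_w(x)},\qquad T_w(x)=\sum_y\mu(x,y)e^{w^Tf(x,y)}.$$

Here $f(x,y)\in R^n$ is the feature vector and $\mu>0$ is a prior weight, as in Darroch and Ratcliff (1972). A joint model has a single context. Given an empirical distribution $\tilde P$ on finitely many pairs $(x,y)$, training minimizes

$$L(w)=\sum_x\tilde P(x)\log T_w(x)-w^Tp+\frac{\|w\|^2}{2\sigma^2},\qquad p=\sum_{x,y}\tilde P(x,y)f(x,y).\tag{1}$$

Huang et al. (2010) place generalized iterative scaling (GIS), its sequential variant SCGIS (Goodman, 2002), and CD in one framework. They observe an asymmetry in it. The approximate function of a parallel method is also valid for a sequential method, but the converse fails.

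We ask what it costs to reverse this direction. Compute all $n$ steps of a sequential method at the same point, divide them by a constant $c$, and apply them together. *For which $c$ does this always converge?* Table 1 gives the answer in terms of

$$\Delta=\max_x\max_{y,y'}\#\{t:f_t(x,y)\ne f_t(x,y')\}\quad\text{and}\quad F=\max_{x,y}\sum_tf_t(x,y).$$

| Step | Models | Always converges exactly when | Theorems |
|---|---|---|---|
| CD | any number of labels, $\Delta\ge3$ | $c\ge\Delta$ | 1, 6 |
| CD | two labels, $\Delta\ge3$ | $c\ge\Delta-1$ | 2, 4 |
| SCGIS | any number of contexts, $F\ge2$ | $c\ge F$ | 5 |
| SCGIS | one context, $F\ge3$ | $c\ge F-1$ | 3, 4 |

Table 1: Damping thresholds. The CD rows concern real features and $\sigma<\infty$. The SCGIS rows concern $\sigma=\infty$ and 0/1 features, exactly $F$ of which are active on each $(x,y)$. There $c=F$ gives GIS, whose convergence is classical.

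Section 2 converts sequential methods into parallel ones and reviews earlier work. Section 3 shows when less damping is enough, and Section 4 gives matching counterexamples. We conclude in Section 5 and collect the proofs in Section 6.

**Notation** We write $q(w)=\sum_{x,y}\tilde P(x)P_w(y|x)f(x,y)$, and $e_t$ is the $t$-th unit vector. We assume $\Delta\ge1$. When $\sigma<\infty$, $w^*$ is the minimizer of (1), and $H$ is an upper bound on all $\nabla^2_{tt}L(w)$. Such a bound exists because the features are bounded.

## 2. From Sequential to Parallel Updates

### 2.1 The Damped Procedure

In the framework of Huang et al. (2010), a sequential method minimizes functions $A_t$ with

$$A_t(z_t)\ge A_t^{\rm CD}(z_t)\equiv L(w+z_te_t)-L(w),\qquad A_t(0)=0.\tag{2}$$

A parallel method minimizes a separable function $A$ with

$$A(z)\ge L(w+z)-L(w),\qquad A(0)=0.\tag{3}$$

We study the following procedure.

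**Algorithm 1** Damped parallel version of a sequential method

- For $k=0,1,\dots$
  1. For every $t$, compute the step $d_t$ of the sequential method at $w^k$.
  2. Set $w^{k+1}=w^k+d/c$.

Our two main cases are

$$d_t^{\rm CD}=\arg\min_{z_t}A^{\rm CD}_t(z_t)\qquad\text{and}\qquad d_t^{\rm IS}=\log\frac{p_t}{q_t(w)}.$$

For $d^{\rm CD}$ we assume $\sigma<\infty$, and convergence means $w^k\to w^*$.

The step $d^{\rm IS}$ is that of SCGIS for 0/1 features. For it we assume $\sigma=\infty$, $f\ge0$ and $p>0$. Convergence then means $q(w^k)\to p$, which does not require a finite minimizer. This holds for $c\ge F$, because $L$ is bounded below and the GIS bound gives

$$L(w+d^{\rm IS}/c)-L(w)\le-\frac1c\sum_t\Big(p_t\log\frac{p_t}{q_t}-p_t+q_t\Big).$$

### 2.2 A Separable Bound for Every Sequential Method

**Theorem 1** *Let the features be arbitrary real numbers. If $A_1,\dots,A_n$ satisfy (2) and $c\ge\Delta$, then*

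$$A(z)=\frac1c\sum_tA_t(cz_t)$$

*satisfies (3). Conversely, for any features and any $c<\Delta$, there are $\mu$, $\tilde P$ and $\sigma$ for which this fails with $A_t=A_t^{\rm CD}$.*

Section 6.1 gives the proof. For any steps $d$, the theorem yields

$$L(w+d/c)-L(w)\le\frac1c\sum_tA_t(d_t).$$

With $c=\Delta$, one parallel iteration therefore achieves at least $1/\Delta$ of the sum of all $n$ single-coordinate reductions. If $A_t(d_t)\le-\zeta(\nabla_tL(w))^2$ for all $t$, strong convexity gives

$$L(w^{k+1})-L(w^*)\le\Big(1-\frac{2\zeta}{c\sigma^2}\Big)\big(L(w^k)-L(w^*)\big).$$

Exact CD has $\zeta=1/(2H)$. The one-step Newton method of Huang et al. (2010, Algorithm 3) is also covered, since its line search ensures such an inequality.

For 0/1 features, $\Delta\le2F$. In contrast, a context with $Y$ labels can involve $YF$ weights, and a direct use of Jensen's inequality requires that many as the divisor.

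### 2.3 Related Work

The GIS divisor $F$ is due to Darroch and Ratcliff (1972). Della Pietra et al. (1997) obtain longer steps when the feature sums vary, but their method coincides with GIS when the sums are constant. She and Tang (2019) derive both by majorization. Salakhutdinov and Roweis (2003) show that such steps can be almost doubled near a solution, and they use a safeguard elsewhere. Longer steps are known to converge globally under additional structure. Examples are a data-dependent range for Sinkhorn's algorithm (Lehmann et al., 2022) and determinantal models (Holmes, 2027).

For parallel CD, Richtárik and Takáč (2016) divide by the largest number of variables in one convex summand. Fercoq and Richtárik (2013) use row sparsity for log-sum-exp functions. Both use quadratic bounds with fixed curvature, whereas Theorem 1 keeps the exact one-variable functions. Ruszczyński (1995) obtains a condition involving the number of coupled variables minus one, but only for quadratic coupling. Tappenden et al. (2013) state Algorithm 1 with CD steps for general convex functions and leave it unanalyzed.

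We borrow three further ideas. Theorem 1 combines the contraction inequality of Cohen et al. (1993) with the duality between entropy and Hölder-type inequalities (Carlen and Cordero-Erausquin, 2009). The function $V$ in Section 3 is analogous to the forward-backward envelope of Patrinos and Bemporad (2013). Prescribing a cycle and then fitting an objective to it is the approach of Goujaud et al. (2023).

## 3. Convergence without an Upper Bound

For $c<\Delta$ the bound of Theorem 1 is unavailable. We replace $L$ by

$$V(w)=\Delta L(w)+\sum_t\min_{z_t}A_t^{\rm CD}(z_t).$$

**Theorem 2** *Suppose that every context has two labels and $\Delta\ge2$. If $c\ge\Delta-1$ and $c>\Delta/2$, then Algorithm 1 with $d^{\rm CD}$ satisfies*

$$0\le V(w^{k+1})-\Delta L(w^*)\le\Big(1-\frac{(\Delta-1)(2c-\Delta)}{\Delta c^2\sigma^4H^2}\Big)\big(V(w^k)-\Delta L(w^*)\big),$$

*and $w^k\to w^*$ at a linear rate.*

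Section 6.2 gives the proof. It uses the two labels only to write the loss as a sum of convex functions of at most $\Delta$ variables each, so it applies to any such sum with a curvature bound $H$.

The same idea lowers the Darroch–Ratcliff constant.

**Theorem 3** *Suppose that there is one context, $\sum_tf_t(y)=F$ for all $y$, and every nonzero feature value is at least 1. If $c\ge F-1$ and $c>F/2$, then Algorithm 1 with $d^{\rm IS}$ converges from every initial point.*

Section 6.3 gives the proof. For example, the three one-way margins of a three-way table can be rescaled simultaneously with exponent $1/2$ instead of $1/3$.

## 4. The Damping Cannot Be Reduced

Theorem 1 implies $\nabla^2L\preceq\Delta\,{\rm diag}(\nabla^2L)$, so CD steps converge locally whenever $c>\Delta/2$. The corresponding local condition for GIS is $c>F/2$. Counterexamples near the thresholds must therefore be nonlocal. Ours are exact periodic orbits.

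**Theorem 4** *Let $F\ge3$ and $0<c<F-1$. Algorithm 1 fails to converge from some initial point in each of the following cases.*

*(a) It uses $d^{\rm IS}$ on a suitable one-context model with $\tilde P>0$ and exactly $F$ active 0/1 features per label.*

*(b) It uses $d^{\rm CD}$ on a suitable regularized logistic regression problem with $\mu\equiv1$, 0/1 features and $\Delta=F$.*

The next two theorems show that the structural assumptions of Section 3 are necessary.

**Theorem 5** *Let $F\ge2$ and $0<c<F$. There is a conditional model with $\tilde P>0$ and exactly $F$ active 0/1 features per pair $(x,y)$ on which Algorithm 1 with $d^{\rm IS}$ fails to converge from some initial point.*

**Theorem 6** *Let $\Delta\ge3$ and $0<c<\Delta$. There is a regularized model with non-negative features and this value of $\Delta$ on which Algorithm 1 with $d^{\rm CD}$ has a nonconstant periodic orbit.*

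Sections 6.4–6.8 give the proofs. All these problems have finite minimizers, because $\tilde P>0$ or $\sigma<\infty$.

## 5. Discussion and Conclusions

Every sequential IS method has a parallel version, and the cost of the conversion is the number of features that distinguish two labels. For general models, the damping needed for the upper bound is also needed for convergence. Logistic regression and joint models save exactly one unit.

These are worst-case results, and we report no experiments. We do not claim that the periodic orbits attract nearby points. The examples use weighted data and, except in Theorem 4(b), prior weights $\mu$. In the two IS examples, absorbing $w^0$ into $\mu$ moves the initial point to zero. We have not determined the CD threshold for $\Delta=2$ with many labels, or the IS thresholds with regularization.

## 6. Proofs and Derivations

Throughout, $s=1/c$.

### 6.1 Proof of Theorem 1

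Let $D$ denote relative entropy. Cohen et al. (1993) prove that if any two rows of a stochastic matrix $K$ are within total variation distance $\tau$, then $D(P'K\|PK)\le\tau D(P'\|P)$ for all distributions $P,P'$.

Fix $x$, and put $P=P_w(\cdot|x)$ and $P'=P_{w+z}(\cdot|x)$. Let $P_t$ and $P'_t$ be the corresponding laws of $f_t$. Let $K$ send $y$ to $(t,f_t(x,y))$ with $t$ uniform. Its rows are within distance $\Delta/n$, and $D(P'K\|PK)=\frac1n\sum_tD(P'_t\|P_t)$. Hence $\sum_tD(P_t'\|P_t)\le cD(P'\|P)$, and

$$\begin{aligned}\log E_Pe^{z^Tf}&=z^TE_{P'}f-D(P'\|P)\\&\le\frac1c\sum_t\big(cz_tE_{P'}f_t-D(P'_t\|P_t)\big)\le\frac1c\sum_t\log E_Pe^{cz_tf_t}.\end{aligned}$$

The last step is Jensen's inequality. The left side equals $\log(T_{w+z}(x)/T_w(x))$, so this is the required bound for the first term of (1). The linear term satisfies it with equality, and the regularizer satisfies it because $c\ge1$.

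For the converse, choose $x,y,y'$ attaining $\Delta$. Put $w=0$. Set $z_t=2/(f_t(x,y)-f_t(x,y'))$ where the two labels differ, and $z_t=0$ elsewhere. Let $\tilde P(x)\to1$, let $P_0(\cdot|x)$ tend to the uniform law on $\{y,y'\}$, and let $\sigma\to\infty$. In the limit, (3) becomes $\log\cosh\Delta\le(\Delta/c)\log\cosh c$. This is false, because $(\log\cosh u)/u$ is strictly increasing for $u>0$. ∎

### 6.2 Proof of Theorem 2

Define

$$\Psi(w,d)=\Delta L(w)+\sum_t\big(L(w+d_te_t)-L(w)\big),$$

so that $V(w)=\min_d\Psi(w,d)$. Put $\kappa=(\Delta-1)s\le1$, $w'=w+sd$ and $d'=(1-\Delta s)d$.

The function $L$ is a sum of convex terms $g$, one for each context and one for each $w_t^2/(2\sigma^2)$. Each depends only on a set $I$ of coordinates, which we enlarge to have size $\Delta$. Its contribution to $\Psi(w,d)$ is $\sum_{t\in I}g(w+d_te_t)$. Jensen's inequality therefore gives $\Psi(w,d)\ge\Delta L(w+d/\Delta)$, and so $V\ge\Delta L(w^*)$.

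On the coordinates in $I$, for each $t\in I$,

$$w'+d'_te_t=(1-\kappa)(w+d_te_t)+s\sum_{u\in I\setminus\{t\}}(w+d_ue_u).$$

The coefficients form a doubly stochastic matrix. Thus the contribution of $g$ does not increase from $(w,d)$ to $(w',d')$. For $g=w_t^2/(2\sigma^2)$, it decreases by exactly

$$\big(1-(1-\kappa)^2-(\Delta-1)s^2\big)\frac{d_t^2}{2\sigma^2}=\kappa(2-\Delta s)\frac{d_t^2}{2\sigma^2}.$$

Taking $d=d^{\rm CD}$, we obtain

$$V(w')\le\Psi(w',d')\le V(w)-\frac{\kappa(2-\Delta s)}{2\sigma^2}\|d\|^2.\tag{4}$$

Since $|\nabla_tL(w)|\le H|d_t|$, strong convexity gives

$$V(w)-\Delta L(w^*)\le\Delta\big(L(w)-L(w^*)\big)\le\tfrac12\Delta\sigma^2H^2\|d\|^2.$$

Together with (4), this proves the contraction. By (4) the steps then decay geometrically, and $\|w-w^*\|\le\sigma^2H\|d\|$. ∎

### 6.3 Proof of Theorem 3

Let $\hat q(w)=\sum_y\mu(y)e^{w^Tf(y)}f(y)=T_wq(w)$. Adding the same number to every weight leaves $P_w$ unchanged. We may therefore use the step $d_t(w)=\log(p_t/\hat q_t(w))$. It minimizes over $d$ the function

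$$\hat\Psi(w,d)=\sum_t\hat q_t(w)e^{d_t}-p^T(Fw+d).$$

With $u=w+d/F$, Jensen's inequality gives

$$\hat\Psi(w,d)\ge F\sum_y\big(\mu(y)e^{u^Tf(y)}-\tilde P(y)u^Tf(y)\big),$$

so $\hat\Psi$ is bounded below.

Put $w'=w+sd$ and $d'=(1-Fs)d$. Then $Fw'+d'=Fw+d$. If $f_t(y)\ne0$, then $sf_t(y)+1-Fs\ge0$, so $sf(y)^Td+d'_t$ is a convex combination of the entries of $d$. For each $y$, it follows that

$$\sum_tf_te^{sf^Td+d'_t}\le\sum_tf_t\Big(s\sum_jf_je^{d_j}+(1-Fs)e^{d_t}\Big)=\sum_tf_te^{d_t}.$$

Hence $\hat\Psi(w',d')\le\hat\Psi(w,d)$. Writing $d^k=d(w^k)$ and $\phi(v)=e^v-1-v$, we get

$$\hat\Psi(w^k,d^k)-\hat\Psi(w^{k+1},d^{k+1})\ge\sum_tp_t\,\phi\big((1-Fs)d^k_t-d_t^{k+1}\big).$$

Summing over $k$ shows that $d^{k+1}-(1-Fs)d^k\to0$. Since $|1-Fs|<1$, we have $d^k\to0$, so $\hat q(w^k)\to p$. Summing the coordinates gives $T_{w^k}\to1$, and thus $q(w^k)\to p$. ∎

### 6.4 Theorems 4 and 5 for $c\le1$

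For $d^{\rm IS}$, take one context and two labels with disjoint sets of $F$ features, with $\mu$ and $\tilde P$ uniform. Each iteration multiplies the log-odds by $1-F/c\le-1$.

For $d^{\rm CD}$, take one context with feature vectors $\mathbf1,0\in R^F$, $\mu\equiv1$ and uniform $\tilde P$. At $w=a\mathbf1$, every step equals the root $d$ of

$$\tfrac12\tanh\frac{Fa+d}2+\frac{a+d}{\sigma^2}=0.$$

If $1/2<c\le1$, choose $\sigma$ so that $a=1$, $d=-2c$ is a solution. Then $\pm\mathbf1$ is a cycle. If $c\le1/2$, note that $a+d$ has the sign opposite to $a\neq0$, so $|a+d/c|>|a|$.

In Sections 6.5–6.7 we therefore assume $s<1$. We put $\kappa=(F-1)s$ and $\omega=Fs>1$.

### 6.5 A Periodic Profile

We prescribe a periodic orbit and solve linear equations for the model. The construction makes their matrix tend to a positive diagonal matrix. For a fixed positive right side, the solution is then eventually positive, and it remains so under small perturbations.

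Fix $\alpha\in(s,1)$, and choose $\theta\in(0,1)$ with $s/(1-\theta)+\theta\le\alpha$. For a large integer $J$, set

$$\rho_\ell=\ell^{-\theta},\quad S_\ell=\sum_{j=1}^\ell\rho_j,\quad h=\rho_J,\quad N=\lfloor S_J/h\rfloor-1,\quad M=S_J-(N-1)h,\quad Q=J+N.$$

Then $2h\le M<3h$. As $J\to\infty$, we have $h\to0$ and $(N-J)h\to\infty$.

A *track* consists of a number $a$ and a $Q$-periodic sequence $r$ with zero sum over a period. Its *states* are the residues modulo $Q$. For a track, define $U(0)=0$, $U(k+1)=U(k)+r(k)$, and

$$m(k)=-a-r(k),\quad X(k,i)=s\big(U(k+i)-U(k)\big),\quad Z(k,i)=X(k,i)+r(k+i)-r(k).$$

Up to a large factor $\beta$, a feature following the track will have weight $sU$, step $r$, log target $-a$ and log expectation $m$. Both $X$ and $Z$ are additive over consecutive time intervals.

The *main track* has $a=0$ and

$$r(-\ell)=\rho_\ell\ \ (1\le\ell\le J),\qquad r(0)=-M,\qquad r(k)=-h\ \ (1\le k<N).$$

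For this track write $B=-U$. For $1\le j\le J$ and $1\le i\le N$,

$$B(-j)=S_j\ge1+(j-1)h,\qquad(i+1)h\le B(i)<(i+2)h.\tag{5}$$

For $1\le\ell\le J$, let $\Gamma_\ell$ be the $Q$-periodic function that is linear between $\Gamma_\ell(0)=0$, $\Gamma_\ell(\ell)=\ell\rho_\ell$ and $\Gamma_\ell(Q)=0$. It falls by at most $Jh/N\le h$ per step.

**Lemma 7** *For large $J$, the main track has the following properties, where $1\le k<N$.*

*(a) $X(-\ell,i),Z(-\ell,i)\le\alpha\Gamma_\ell(i)$ for all $i$.*

*(b) $X(k,i),Z(k,i)\le(i+1)h$ for $i\ge1$.*

*(c) For $1\le j<Q$, $X(k,-j)\le(j+2)h$. Also, $Z(k,-j)\le sjh$ if $j\le k$, and $Z(k,-j)\le sjh+1-s+2h$ otherwise.*

*(d) $M-\omega B(i)<m(i)$ for $i\not\equiv0$.*

*Proof.* (a) We use $S_\ell\le\ell\rho_\ell/(1-\theta)$. For $0\le i<\ell$, the claim follows from

$$S_\ell-S_{\ell-i}\le iS_\ell/\ell\qquad\text{and}\qquad\rho_{\ell-i}/\rho_\ell\le(1+i)^\theta\le1+\theta i.$$

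For $i=\ell+j$ with $0\le j<N$, we have $B(j)\ge jS_J/N\ge jS_\ell/(Q-\ell)$. Thus $Z\le X=s(S_\ell-B(j))\le s\Gamma_\ell(i)/(1-\theta)$. For the remaining residues, $X$ and $Z$ are negative.

(b) Both quantities are negative if $k+i<N$. Otherwise split the interval at $N\equiv-J$. The first part contributes at most $2h$. By (a), the second contributes at most $\Gamma_J(k+i-N)\le(i-1)h$.

(c) The bound on $X$ holds because $r\ge-h$ except for $r(0)>-3h$. For $j<k$ we have $Z=sjh$, and for $j=k$ we have $Z=sjh-(1-s)(M-h)$. For $j>k$, the bound $sU+r\le1-s$ gives $Z\le1-s+sB(k)+h$. Now apply (5).

(d) This follows from (5) once $3h<\omega-1$. ∎

### 6.6 Proof of Theorem 4

Here $\kappa>1$. Put $\lambda=1/(1+s)$. Since $F\ge3$ and $s<1$, we have $\kappa\lambda>s$, so we may choose $\alpha<\kappa\lambda$. Take $J$ large enough that $4h<\kappa-1$ and $(N-J)h\ge1/s$.

**Auxiliary tracks.** For $1\le\ell\le J$, add a track with $a_\ell=\rho_\ell-h$ and

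$$r_\ell(i)=\begin{cases}-\lambda\rho_\ell,&0\le i<\ell,\\h_\ell-\lambda\rho_\ell(1-s)^{i-\ell+1},&\ell\le i<Q.\end{cases}$$

The number $h_\ell$ makes the sum zero, so $0<h_\ell\le(Jh+1/s)/N\le h$. As $r_\ell$ is nondecreasing on $[0,Q)$, the function $-U_\ell$ is concave on $[0,Q]$. Hence $-U_\ell\ge\lambda\Gamma_\ell$.

**Partners.** We assign to each state $k$ of each track a partner state $k'$, and mark the partner's track by primes. With $W(i)=\kappa(U'(k')-U'(k'+i))$, we require

$$Z(k,i)<W(i)\quad(i\not\equiv0),\qquad\quad m(k)+X(k,i)-W(i)<m'(k'+i)\quad(\text{all }i).\tag{6}$$

The case $i\equiv0$ is exempt for a state that is its own partner.

State 0 of the main track is its own partner. Then (6) is Lemma 7(d).

State $-\ell$ of the main track has state 0 of track $\ell$ as its partner. Since $W\ge\kappa\lambda\Gamma_\ell$, Lemma 7(a) gives the first condition. In the second, the left side is at most $-\rho_\ell$, strictly so for $i\not\equiv0$. The right side is $-\rho_\ell+h-r_\ell(i)\ge-\rho_\ell$, strictly so for $i\equiv0$.

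Every other state has state 0 of the main track as its partner, so $W=\kappa B$. By (5), it suffices to show, for $1\le i<N$ and $1\le j\le J$, that

$$\begin{gathered}m(k)\le h,\qquad X(k,i),Z(k,i)\le(i+1)h,\\Z(k,-j)\le S_j+4h,\qquad m(k)+X(k,-j)\le S_{j-1}+4h.\end{gathered}\tag{7}$$

For the main track, these follow from Lemma 7(b) and (c).

For track $\ell$, we have $-\lambda\rho_\ell\le r_\ell\le h$. The increment $Z(k,1)=r_\ell(k+1)-(1-s)r_\ell(k)$ equals $-s\lambda\rho_\ell$ for $0\le k<\ell-1$. It lies in $[0,h]$ for $\ell-1\le k<Q-1$, and in $[-\lambda\rho_\ell-h,0]$ for $k=Q-1$. This proves the first line of (7), and also

$$Z(k,-j)\le h+\rho_\ell\min(j,\ell)\le h+S_j.$$

Next, $m(k)+X(k,-1)\le h-\rho_\ell+(1+s)\lambda\rho_\ell=h$. The negative parts of $r_\ell$ sum to at most $\lambda\rho_\ell\ell/s$. Therefore $X(k-1,1-j)\le\rho_\ell\min(j-1,\ell)\le S_{j-1}$. This completes (7).

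**Part (a).** Features are triples $(\tau,j,b)$, where $\tau$ is a track, $j$ is a state and $1\le b\le F$. A label selects one feature for each $b$. Thus labels are the cells of an $F$-way table. Prescribe

$$w^k_{\tau,j,b}=\beta sU_\tau(j+k),\qquad p_{\tau,j,b}=e^{-\beta a_\tau},$$

with $p$ unnormalized for now.

Start from $\mu\equiv\eta$, and introduce an unknown $\nu$ for each state $k$ of each track. For each residue $i$ and position $b$, consider the cell with state $k+i$ of that track in position $b$ and state $k'+i$ of the partner's track elsewhere. Add to its prior weight

$$\nu\exp\big(\beta[m(k)-sU(k)-\kappa U'(k')]\big).$$

Then $\mu$ is invariant under simultaneous shifts of the states and permutations of the positions. Hence $w^k$ is an orbit of the unnormalized iteration in Section 6.3 provided that

$$e^{-\beta m_\tau(j)}\hat q_{\tau,j,1}(w^0)=1\quad\text{for all }\tau,j.\tag{8}$$

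This is a square linear system in the unknowns $\nu$. At $w^0$, the term added above has mass $\nu\exp(\beta[m(k)+X(k,i)-W(i)])$. By (6), as $\beta\to\infty$ the matrix of (8) tends to a diagonal matrix with entries 1 or $F$. Fix a large $\beta$ and then a small $\eta>0$. The solution is positive.

Let $\tilde P$ be the product distribution whose margins are proportional to $p$. Normalizing $p$ and $\hat q$ adds a common number to all steps, which does not affect $P_w$. Thus $P_{w^k}$ is periodic, and $q(w^k)$ is nonconstant.

**Part (b).** Turn each cell $x$ into a context with two labels, whose feature vectors are the cell's vector $f(x)$ and 0. Both labels have prior weight 1. Give the context the unnormalized weight $e^{F\xi}\mu(x)$, where $\mu(x)$ is the expression in $\nu$ from part (a).

Consider the points $w^k-\xi\mathbf1$, and let $d^k=c(w^{k+1}-w^k)$. With regularizer $\epsilon\|w\|^2/2$, the number $d_t^k$ is the CD step exactly when

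$$\sum_x\frac{\mu(x)f_t(x)e^{f(x)^Tw^k+d_t^k}}{1+e^{f(x)^Tw^k+d^k_t-F\xi}}+\epsilon(w_t^k+d_t^k-\xi)=p_t.$$

By symmetry it is enough to impose this for $k=0$ and $b=1$. These equations are linear in $\nu$. After division by $p_t$, they approach (8) if we take $\xi$ large and then $\epsilon>0$ small. So they have a positive solution.

Give the first labels the empirical weights of the product table with margins $p$. Since $\mu\ge\eta$, these are smaller than the context weights for large $\xi$. Give the remainders to the second labels. Dividing the objective by the total context weight puts it in the form (1). ∎

### 6.7 Proof of Theorem 5

We use only the main track. Take $J$ large enough that $h\le s$, $3\omega h<\omega-1$ and $\kappa Nh\ge2$. Features are pairs $(j,b)$ of a state and a position, with $w^i_{j,b}=\beta sU(j+i)$. The *score* of a label at time $i$ is $\beta^{-1}\log(\mu e^{f^Tw^i})$. We first allow labels with fewer than $F$ features.

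**Contexts.** For each state $k$, we choose below a number $\gamma\in\{1,F\}$ and a $Q$-periodic function $\Lambda$ with $\Lambda(0)=0$. Create a context of unnormalized weight $\nu_ke^{\beta m(k)}$ with the following labels, choosing $\mu$ to give the stated scores.

- An empty label has score 0.
- A main label has features $(k,1),\dots,(k,\gamma)$ and score $\gamma X(k,i)$.
- If $k\not\equiv0$, then for each $g\not\equiv0$ a guard label has the $F$ features $(-g,b)$ and score $\Lambda(g)-\omega B(i-g)$.

Include all $QF$ images of this context under cyclic shifts of states and positions, with multiplicity.

For $k\equiv0$ take $\gamma=F$ and $\Lambda=0$. In all cases, the largest score at time $i$ is at least $\Lambda(i)$. We require

$$m(k)+\min\{0,\gamma X(k,i)-\Lambda(i)\}<m(k+i)\qquad(i\not\equiv0),\tag{9}$$

and, when there are guards,

$$\Lambda(g)-\Lambda(g+j)<\omega B(j)+\min\{0,m(j)-m(k)\}\qquad(j\not\equiv0).\tag{10}$$

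For $k\equiv0$, (9) follows from Lemma 7(d).

For $k=-\ell$, take $\gamma=1$ and $\Lambda=\Gamma_\ell$. Lemma 7(a) gives (9). Over $j$ steps, $\Gamma_\ell$ falls by at most $jh$. For $j\le J$, it rises by at most $\rho_\ell\min(j,\ell)\le S_j+\min\{0,\rho_\ell-\rho_j\}$. With (5), these bounds give (10).

For $1\le k<N$, take $\Lambda(i)=(\omega|i|+1)h$ for $i\not\equiv0$, where $|i|$ is the distance to the nearest multiple of $Q$. The left side of (10) is at most $(\omega|j|+1)h$, so (10) follows from (5) and $(\omega+2)h<\omega-1$. There are two cases for (9).

- If $\kappa kh\ge1$, take $\gamma=1$. Lemma 7(b) and (c) give $Z(k,i)<\Lambda(i)$, because for $j>k$ we have $sjh+1-s+2h\le sjh+1+h<(\omega j+1)h$.
- If $\kappa kh<1$, take $\gamma=F$, and note that $2k\le N$. For $k+i\equiv0$, use $h<M$. For $k+i\equiv k'\in[1,N)$, we have $FX(k,i)=\omega(k-k')h<\Lambda(i)$. For $k+i\equiv-\ell$, we have $|i|\ge k$, so the left side of (9) is at most $2\omega h-\omega S_\ell<-1\le m(-\ell)$.

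**The equations.** Computing $q$ with the unnormalized context weights, we impose $e^{-\beta m(j)}q_{j,1}(w^0)=1$ for all $j$. A context shifted by $i$ behaves at time 0 as the original does at time $i$.

By (10), every guard has negative score at time 0. The main label then has probability tending to $1/2$ as $\beta\to\infty$, which contributes $\gamma/2$ to the diagonal. Its contributions at other times tend to zero by (9). The contributions of guard $g$ tend to zero by (10) when $i\not\equiv g$, and by $m(k)<M$ when $i\equiv g$. So the system has a positive solution for large $\beta$, with $\nu_k\to2/\gamma$. By symmetry,

$$q_{j,b}(w^i)=e^{-\beta r(j+i)}.$$

**The data.** Add features $(*,b)$ of weight zero, active on the labels that have no feature in position $b$. Every label now has exactly $F$ features. Let $C$ be the total context weight. Each new feature has expectation $q_*=C-\sum_je^{\beta m(j)}$ at all times. Set

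$$\chi=\frac C{Q+q_*},\qquad p_{j,b}=\chi,\qquad p_{*,b}=\chi q_*=C-Q\chi.$$

The IS steps are then the prescribed ones plus the common number $\log\chi$. Hence $q(w^i)$ is periodic and nonconstant.

It remains to obtain $p$ from positive empirical weights. The contexts for $k\equiv0$ have weights tending to infinity and make up a fraction $1-o(1)$ of $C$. Their empty labels have probability at least $1/2$. Thus $\chi\le3$ for large $\beta$.

Give all nonempty labels of the other contexts the same tiny empirical weight. By symmetry, this contributes a common amount $\chi'<\chi$ to each $p_{j,b}$. Give each main label for $k\equiv0$ the weight $(\chi-\chi')/F$, and give what remains in each context to its empty label. Dividing by $C$ yields $\tilde P>0$. ∎

### 6.8 Proof of Theorem 6

The notation here is independent of Section 6.5. For a periodic sequence $w^k$, put $d^k=c(w^{k+1}-w^k)$, and call $w^k+d_t^ke_t$ the *trial point* of $(k,t)$. We need $\nabla_tL$ to vanish there. We first construct an objective for which every step stops short of its minimizer, and then correct it.

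For affine functions $\ell_i$, called scores, their *soft maximum* is $\beta^{-1}\log\sum_ie^{\beta\ell_i}$. As $\beta\to\infty$, its gradient tends to the average gradient of the largest scores.

**The sequence.** Fix $0<\gamma<\min(1,\Delta-c)$, $b=\gamma/(2\Delta)$ and $a\in(cb,\Delta b)$. Choose $\eta>0$ small, then $K$ large, and then an integer $N\gg K$. Put $Q=2N+3$. Let $u$ and $v$ have period $3Q$ and be linear between the following values.

| $k$ | $0$ | $N$ | $N+1$ | $Q-2$ | $Q-1$ | $Q$ | $Q+N$ | $Q+N+1$ | $2Q-2$ | $2Q-1$ | $2Q$ | $3Q$ |
|---|---|---|---|---|---|---|---|---|---|---|---|---|
| $u$ | $-K$ | $-1$ | $0$ | $0$ | $0$ | $-b$ | $-b$ | $\eta-b$ | $\eta-b$ | $-b$ | $-K$ | $-K$ |
| $v$ | $-K$ | $-K$ | $-K$ | $0$ | $0$ | $-b$ | $-b$ | $\eta-b$ | $\eta-b$ | $-b$ | $-K$ | $-K$ |

The vector $w^k$ consists of $\Delta$ copies of every time shift of $u$ and of $v$.

Choose coordinates $u,v$ following $u(k+j),v(k+j)$ for some $j$. Also choose distinct coordinates $y_1,\dots,y_{\Delta-1}$, each following $u(k+j+Q)$ or $v(k+j+Q)$. For every such choice, take the soft maximum of the three scores

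$$0,\qquad\ell_1=u+\sum_{i=1}^{\Delta-1}\frac{y_i+b-\eta}\eta+\gamma,\qquad\ell_2=u+v+\frac b{K-b}\sum_{i=1}^{\Delta-2}(y_i+b)+a.$$

Their gradients are non-negative, and any two differ in exactly $\Delta$ coordinates. Let $g$ be the sum of these soft maxima. Taking $j=0$, we examine one period.

1. For $0\le k\le N$, $\ell_1\le\gamma-\Delta$ and $\ell_2\le a-K$. An upward trial step adds at most $c$, so 0 remains the unique largest score.
2. For $N<k\le Q-2$, $\ell_1=\gamma$ and $\ell_2\le a+\Delta\eta<\gamma$. Only $v$ rises, with trial steps $cK/N$. At those trial points the unique largest score is $\ell_1$, which does not involve $v$. At $k=Q-2$ the $y_i$ fall, and $\ell_2\ge a-c\eta>0$ at their trial points.
3. For $k=Q-1$, $\ell_1<0$ and $\ell_2=a$. All the chosen coordinates fall, and $\ell_2\ge a-cb>0$ at their trial points.
4. For $Q\le k<2Q$, $\ell_1\le\gamma-(K-b)/\eta$ and $\ell_2\le a-\Delta b+2\eta$. Upward trial steps add at most $c\eta$, so both stay negative.
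5. For $2Q\le k<3Q$, $u=v=-K$, and $y_i\le c$ at all trial points. Both scores are negative for large $K$.

Consider the limit of $\nabla_tg$ at the trial point of $(k,t)$ as $\beta\to\infty$. It is zero when $d_t^k>0$. It is positive when $d_t^k<0$, because $u$ and $v$ fall only at times $Q-1$, $2Q-2$ and $2Q-1$. Cases 2 and 3 cover these times, the last two through $y_1$. Here we use $\Delta\ge3$, so that $y_1$ occurs in both $\ell_1$ and $\ell_2$.

When $d_t^k=0$, the trial point is $w^k$, where each soft maximum has a unique largest score. Make this increment slightly negative if the limiting derivative is positive, and slightly positive otherwise. Restore periodicity by adjusting a nonzero increment. For a small perturbation, all the strict comparisons persist.

Translate the sequence and the scores together so that all trial points have negative coordinates. Let $g_0=g+\epsilon\|w\|^2/2$, with $\epsilon>0$ small and then $\beta$ large. For every $(k,t)$,

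$$\operatorname{sign}(d_t^k)\,\nabla_tg_0(w^k+d_t^ke_t)<0.\tag{11}$$

**The correction.** Take $R$ replicas $w_{\cdot,1},\dots,w_{\cdot,R}$ of the vector, all following $w^k$. For each $(k,t)$, define the $R$ scores

$$\operatorname{sign}(d_t^k)(w_{t,r}-w_t^k)-|d_t^k|/2,\qquad r=1,\dots,R.\tag{12}$$

For each time $i\not\equiv k$, there is a coordinate $t_i\ne t$ with $w^i_{t_i}\ne w^k_{t_i}$, because all shifts occur in several copies. Choose an affine function of this coordinate that is negative at time $k$. Require also that its value at time $i$ exceed the scores (12) at all trial points of time $i$. These functions do not depend on $R$.

For a replica $r_0$, take the soft maximum of 0, the scores (12), and these affine functions applied to replica $r_0$, using a parameter $\beta'$. Let $h_{k,t}$ be the average over $r_0$. Any two of its scores have gradients differing in at most two coordinates.

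As $\beta'\to\infty$, the derivative of $h_{k,t}$ in $w_{t,r}$ at that coordinate's trial point tends to $\operatorname{sign}(d_t^k)$ at time $k$, and to 0 at other times. Its derivatives in $w_{t',r}$ for $t'\ne t$ are $O(1/R)$ uniformly in $\beta'$, because only the term $r_0=r$ involves that coordinate.

Now require the derivative of

$$\sum_{r=1}^Rg_0(w_{\cdot,r})+\sum_{k,t}\nu_{k,t}h_{k,t}\tag{13}$$

in each coordinate to vanish at that coordinate's trial points. By symmetry among replicas, this is a square linear system in $\nu$. Multiply equation $(k,t)$ by $\operatorname{sign}(d_t^k)$. The right side is fixed and positive by (11), and the matrix is arbitrarily close to the identity for $R$ and then $\beta'$ large. So there is a solution $\nu>0$.

Each soft maximum in (13) defines a context, with the label of score 0 as its observed label. After scaling, (13) has the form (1), and the replicated sequence is a periodic orbit of Algorithm 1. Adding a constant to all feature values makes them non-negative and changes neither $L$ nor $\Delta$. ∎
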